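# Recovering the α-Rank Distribution with Logarithmically Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many policies a population-based method must generate in order to recover the α-Rank distribution of a symmetric two-player game. Muller et al. (2020) proved that their algorithm, α-PSRO, eventually finds a cycle within the support of this distribution. They also showed that a modified oracle enumerates the whole support, which may contain all $N$ strategies. We use their preference-based best response oracle, with ties broken uniformly, to recover the distribution itself to accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log N)$ calls. The guarantee holds in every symmetric game without draws, whatever the size of the support. We prove a matching $\Omega(\varepsilon^{-2}\log N)$ lower bound for small $\varepsilon$ and $N\ge\varepsilon^{-13}$. We also show that $\Omega(N)$ calls can be necessary if ties are broken by a fixed priority, or if the game has two populations.

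## 1 Introduction

Many games have far too many policies to list. Policy-Space Response Oracles (PSRO; Lanctot et al., 2017) deal with this by growing a small population. A meta-solver chooses a distribution over the population, and an oracle supplies a response to it. An oracle call typically stands for a full training run, so the number of calls is the main measure of cost.

Muller et al. (2020) asked whether some variant of PSRO converges to the α-Rank distribution (Omidshafiei et al., 2019) of the underlying game. They introduced the preference-based best response (PBR) oracle and the algorithm α-PSRO, and gave two main guarantees. In symmetric two-player games, α-PSRO finds a cycle of the sink strongly-connected component (SSCC) that supports the distribution (their Proposition 3). If the oracle is *novelty-bound*, meaning that it only returns new strategies, α-PSRO finds an entire SSCC (their Proposition 2). Neither result comes with a rate. The first does not control the α-Rank masses, and the second obtains them by listing a component that may be the whole game.

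We show that in symmetric two-player games the masses can be recovered from an exponentially smaller population. With a new meta-solver, and a PBR oracle that breaks ties uniformly, $O(\varepsilon^{-2}\log N)$ calls give a distribution that estimates the α-Rank mass of any set of strategies with expected error $\varepsilon$. This is optimal in both $N$ and $\varepsilon$, up to a constant factor. Both ingredients are needed: α-PSRO can keep a constant error for $\Omega(N)$ iterations under every tie-breaking rule, and every meta-solver can be forced to make $\Omega(N)$ calls by a fixed rule. Finally, we show that with two populations the linear cost of the novelty-bound method cannot be improved.

## 2 Preliminaries

**Games.** A *single-population game* is a symmetric two-player game with strategy set $S$, where $|S|=N\ge2$, and payoffs $M^1(s,t)=M^2(t,s)$. We say that $s$ *beats* $t$, written $s\succ t$, if $M^1(s,t)>M^2(s,t)$. We write $s\succeq t$ if $s\succ t$ or $s=t$. As in the proof of Proposition 3 of Muller et al. (2020), we assume throughout that there are no draws: of any two distinct strategies, one beats the other. Put
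$$\Gamma(s)=\{t:t\succ s\},\qquad d(s)=|\Gamma(s)|,\qquad \Lambda=\log_2(N+1).$$
For a measure $\lambda$ and a function $f$ on $S$, we write $\lambda(f)=\sum_s\lambda(s)f(s)$, and $\lambda f$ denotes the measure $s\mapsto\lambda(s)f(s)$. The letter $C$ denotes absolute constants, which may change from line to line.

**α-Rank.** Like Muller et al., we work in the limit $\alpha\to\infty$. From $s$, the α-Rank chain picks another strategy uniformly and moves to it if it beats $s$. The chain has one closed communicating class, the *SSCC*, and every member of this class beats every non-member. The *α-Rank distribution* $\pi$ is the unique stationary distribution. It satisfies
$$d(s)\pi(s)=p(s),\qquad\text{where }p(s):=\sum_{t\prec s}\pi(t). \tag{1}$$
The SSCC of the game restricted to a population is called the *meta-SSCC*.

**Oracles.** Given a distribution $\lambda$ on the population, the PBR oracle returns a strategy $s\in S$ maximizing the score $\sum_{t\prec s}\lambda(t)$. Muller et al. leave the choice of maximizer open. The *uniform PBR oracle* chooses it uniformly, with fresh randomness at each call.

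**PSRO algorithms.** A PSRO algorithm builds its population through *calls*. A call either initializes a uniformly random strategy or queries the oracle on a distribution over the population. It returns one strategy, which joins the population. The algorithm sees the payoffs within the population, may randomize and use its whole history, and outputs a distribution $\hat\pi$ on the population. In α-PSRO, the queries and the output are the α-Rank distributions of the successive restricted games.

## 3 Policy-Space Response Oracles with Ladders

A *ladder* is a sequence of strategies, each of which beats all earlier ones. Our algorithm has three phases. The **climb** phase builds independent random ladders and gives each rung a weight in $\{0,1,2\}$. The **weigh** phase averages the weights near the tops of the ladders. The **solve** phase turns these weights into a distribution by solving one linear system.

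> **Algorithm 1: Ladder-PSRO.** The input is an integer $m\ge2$. Put $\ell=2\lceil\log_2m\rceil$.
>
> 1. **Climb.** Build $m$ independent ladders as follows. Initialize $x_1$ uniformly. For $k=1,2,\dots$:
>    - Query the oracle twice against $x_k$, obtaining $y_k$ and $y'_k$. If $y_k$ does not beat $x_k$, then $x_k$ is unbeaten; stop and output the point mass $\delta_{x_k}$.
>    - Set $w_k=\mathbf 1[y_k\succ x_i\text{ for all }i<k]+\mathbf 1[y_k=y'_k]$.
>    - Query the oracle against the uniform distribution on $\{x_1,\dots,x_k\}$. If the reply beats all of them, call it $x_{k+1}$. Otherwise the ladder ends.
> 2. **Weigh.** For the $a$-th ladder, let $\omega_a=\sum w_k\delta_{x_k}$, summed over the last $\ell$ indices with $w_k>0$, or over all of them if there are fewer. Put $\hat\mu=\frac1m\sum_a\omega_a$.
> 3. **Solve.** Find the function $q$ satisfying
> $$q(s)+\sum_{t\succeq s}\hat\mu(t)q(t)=1\qquad(s\in\operatorname{supp}\hat\mu), \tag{2}$$
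> and output $\hat\pi(s)\propto\hat\mu(s)\max\{q(s),0\}$.
>
> If $\hat\mu=0$, or if the number of calls is about to exceed $7m\Lambda$, output the point mass at the first strategy drawn.

Appendix B.3 shows that (2) has a unique solution and that the normalization is possible. Apart from the calls, the work is polynomial in $m$ and $\log N$.

## 4 Convergence Rates for PSRO

Table 1 lists the results of this section. All proofs are in the appendices.

| Game | Meta-solver | Oracle | Goal | Calls |
|---|---|---|---|---|
| SP | α-Rank | uniform PBR | enter the SSCC | $O(\log^2N)$ expected (Proposition 1) |
| SP | α-Rank | PBR, any tie-breaking | estimate $\pi$ | $\Omega(N)$, or never (Example 1) |
| SP | ladders | uniform PBR | estimate $\pi$ | $O(\varepsilon^{-2}\log N)$ (Theorem 1) |
| SP | any | any local oracle | estimate $\pi$ | $\Omega(\varepsilon^{-2}\log N)$ (Theorem 2) |
| SP | any | PBR, fixed priority | estimate $\pi$ | $\Omega(N)$ (Proposition 3) |
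| MP | any | any local oracle | enter an SSCC | $\Omega(N)$ (Proposition 4) |

*Table 1: Summary of results. SP means single-population and MP means multi-population. Local oracles are defined in Section 4.3.*

### 4.1 The Reach of α-PSRO

Uniform tie-breaking already gives a rate for the original algorithm.

**Proposition 1.** *In a single-population game, α-PSRO with the uniform PBR oracle acquires a member of the SSCC within $\Lambda^2+\Lambda$ iterations in expectation, from any nonempty initial population.*

The masses, however, can remain wrong long after the SSCC has been entered.

**Example 1.** Let $n$ be odd and $S=\{a\}\cup P\cup Q$, with $|P|=|Q|=n$. Strategy $a$ beats all of $P$, every member of $P$ beats all of $Q$, and every member of $Q$ beats $a$. Within $P$, each strategy beats exactly $(n-1)/2$ others. Outcomes within $Q$ are arbitrary. Then $\pi(a)=1/(n+2)$.

Start α-PSRO with one strategy from each class. Under any tie-breaking rule, with or without the novelty bound, it gives $a$ mass at least $1/11$ throughout its first $(n-2)/4$ iterations, or until it terminates if that is earlier. Appendix A verifies this.

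The reason is that $a$ loses to $n$ strategies of the game but to at most five members of the population. The restricted game misrepresents the factor $d(a)$ in (1).

### 4.2 Recovering the α-Rank Distribution

The ladder weights correct this error without counting any set $\Gamma(s)$.

**Proposition 2.** *Suppose that no strategy is unbeaten, and put $\nu(s)=1/d(s)$. Then a single ladder satisfies $\mathbb E\sum_kw_k\delta_{x_k}=\nu$.*

By (1), we have $\pi=\nu p$ and $p(s)+\sum_{t\succeq s}\nu(t)p(t)=1$. Equation (2) is this identity with $\nu$ replaced by the sample $\hat\mu$.

**Definition 1.** A random distribution $\hat\pi$ is **$\varepsilon$-accurate** if $\mathbb E|\hat\pi(f)-\pi(f)|\le\varepsilon$ for every fixed $f:S\to[0,1]$.

In particular, the law of a strategy drawn from $\hat\pi$, taken over the randomness of the algorithm as well, is within $\varepsilon$ of $\pi$ in total variation. One cannot ask each realization of $\hat\pi$ to be close in total variation, since $\pi$ may be uniform on $S$.

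**Theorem 1.** *In every single-population game, Ladder-PSRO with the uniform PBR oracle makes at most $7m\Lambda$ calls. Its output is $(C/\sqrt m)$-accurate and satisfies $\mathbb E\|\hat\pi-\pi\|_2\le C/\sqrt m$.*

*Thus, for $0<\varepsilon\le1/2$, accuracy $\varepsilon$ is attained with $O(\varepsilon^{-2}\log N)$ calls, by a distribution supported on $O(\varepsilon^{-2}\log(1/\varepsilon))$ strategies.*

The Euclidean bound controls the masses of all $N$ strategies simultaneously. The size of the output does not depend on $N$.

Two facts drive the proof. First, each pair of strategies has exactly one winner, so the operator in (2) has a positive definite symmetric part for every sample. Second, a strategy with small $d$ loses to few others, so sorting by $d$ makes the operator nearly triangular. Together these facts show that solving (2) amplifies the sampling error by at most a constant factor.

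### 4.3 Optimality, Tie-Breaking, and Multiple Populations

**Definition 2.** An oracle is **local** if the law of its reply is a fixed function of the history, including the current query, and of the payoffs at profiles in which at least one player uses a strategy from that player's population.

Best response and PBR oracles are local under uniform or fixed-priority tie-breaking, with or without the novelty bound.

**Theorem 2.** *Let $0<\varepsilon\le1/80$ and $N\ge\varepsilon^{-13}$. Suppose a PSRO algorithm with a local oracle makes at most $T$ calls and is $\varepsilon$-accurate on all single-population games with $N$ strategies. Then $T\ge c\,\varepsilon^{-2}\log N$, for an absolute constant $c>0$.*

The last two results show that Theorem 1 extends neither to arbitrary tie-breaking nor to general games.

**Proposition 3.** *Let $N\ge4$, and let the PBR oracle break ties by a fixed priority order on $S$. No PSRO algorithm making at most $N/2$ calls is $(1/60)$-accurate on all single-population games on $S$.*

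**Proposition 4.** *(Multi-population) Consider a PSRO algorithm with a local oracle that makes at most $T$ calls, each returning one strategy for one player. There is a two-player $N\times N$ game whose only SSCC is a single profile, and in which the populations contain that profile with probability at most $T/N$.*

Novelty-bound α-PSRO adds at most $2N$ strategies in such a game, so its worst-case cost has the optimal order.

## 5 Related Work

We first discuss work on PSRO and α-Rank, and then the sources of our techniques.

The closest work is that of Muller et al. (2020), from which we take the question and the oracle. Yang et al. (2020) combine stochastic optimization with an oracle heuristic to compute α-Rank, without improving the worst-case running time. Rowland et al. (2019) and Rashid et al. (2021) estimate α-Rank from noisy payoffs over a given list of strategies. Du et al. (2021) reduce the number of payoff entries required under a low-rank assumption. We know of no earlier guarantee for recovering the α-Rank distribution with a sublinear number of oracle calls.

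For Nash equilibria, Zhang and Sandholm (2024) give lower bounds for the double oracle algorithm. Li and Huang (2026, Proposition 3.9) show that, on "bigger-number" games, unfavorable tie-breaking forces linearly many rounds for every meta-solver. Our Proposition 3 is a counterpart for α-Rank that also allows repeated random initialization. Dziwoki and Horčík (2026) obtain logarithmic expected round counts on bigger-number games by perturbing the oracle. In query learning, Angluin and Dohrn (2017) found a similar exponential gap between adversarial and random counterexamples.

In social choice, $\pi$ is the vector of Markov scores of a tournament and the SSCC is its top cycle (Laslier, 1997). Finding the maximizers of $\pi$ exactly by pairwise comparisons can require all $\binom N2$ of them (Dey, 2017).

Several of our tools are classical. An unweighted ladder is a randomized form of the halving construction of transitive subtournaments (Stearns, 1959), and is one branch of the pivoting procedure of Ailon et al. (2008). Replacing the measure in an integral equation by a discrete one is the method of Nyström (1930). Controlling an inverse operator in a weighted norm through a commutator follows the ideas of Combes and Thomas (1973) and Jaffard (1990). Theorem 2 uses Le Cam's two-point method (see Tsybakov, 2009).

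## 6 Discussion

With uniform tie-breaking, recovering α-Rank in single-population games takes $\Theta(\varepsilon^{-2}\log N)$ PBR calls throughout the range of Theorem 2. The upper bound assumes exact comparisons, no draws and $\alpha\to\infty$, and we have not optimized its constant. It counts oracle calls and does not address the cost of implementing them. Some error in the oracle is tolerable: if each reply is within $\eta$ of the uniform PBR law in total variation, a coupling shows that the accuracy worsens by at most $7m\Lambda\eta$. Finite $\alpha$ and two-population zero-sum games are natural next cases.

## References

- N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.
- D. Angluin, T. Dohrn. The power of random counterexamples. *ALT*, 2017.
- J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
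- P. Dey. Query complexity of tournament solutions. *AAAI*, 2017. arXiv:1611.06189.
- Y. Du, X. Yan, X. Chen, J. Wang, H. Zhang. Estimating α-Rank from a few entries with low rank matrix completion. *ICML*, 2021.
- A. Dziwoki, R. Horčík. Perturbing best responses in zero-sum games. 2026.
- S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C*, 1990.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.
- J.-F. Laslier. *Tournament Solutions and Majority Voting*. Springer, 1997.
- B. Li, L. Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.
- P. Muller et al. A generalized training approach for multiagent learning. *ICLR*, 2020. arXiv:1909.12823.
- E. J. Nyström. Über die praktische Auflösung von Integralgleichungen mit Anwendungen auf Randwertaufgaben. *Acta Math.*, 1930.
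- S. Omidshafiei et al. α-Rank: multi-agent evaluation by evolution. *Scientific Reports*, 2019.
- T. Rashid, C. Zhang, K. Ciosek. Estimating α-Rank by maximizing information gain. *AAAI*, 2021.
- M. Rowland et al. Multiagent evaluation under incomplete information. *NeurIPS*, 2019.
- R. Stearns. The voting problem. *Amer. Math. Monthly*, 1959.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Yang, R. Tutunov, P. Sakulwongtana, H. Bou Ammar. $\alpha^\alpha$-Rank: practically scaling α-Rank through stochastic optimisation. *AAMAS*, 2020.
- B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.

# Appendices

## A Examples

We verify Example 1. Suppose the population consists of $a$, of $\beta\ge1$ members of $P$, and of $\gamma\ge1$ members of $Q$. The restricted chain moves from $a$ to $Q$, from $Q$ to $P$, and from $P$ to $a$ at rates proportional to $\gamma$, $\beta$ and $1$. Its stationary distribution $\lambda$ therefore satisfies
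$$(\lambda(a),\lambda(P),\lambda(Q))\propto(1/\gamma,\,1,\,1/\beta).$$
Taking $\beta=\gamma=n$ gives $\pi(a)=1/(n+2)$.

Before each of the first $(n-2)/4$ iterations we have $\beta\le(n-2)/4$. Each member of $P$ then loses to at least $n/4$ members of $P$ outside the population. By averaging, some new member of $P$ has score at least $\lambda(P)/4+\lambda(Q)$. A member of $Q$ has score at most $\lambda(a)+\lambda(Q)=\lambda(P)/\gamma+\lambda(Q)$.

So no member of $Q$ is returned when $\gamma=5$. Hence $\gamma\le5$ throughout, and $\lambda(a)=1/(1+\gamma+\gamma/\beta)\ge1/11$.

## B Proofs

For $V\subseteq S$, put $\phi(V)=\log_2(|V|+1)\le\Lambda$. If $x$ is uniform in a nonempty set $V$, counting pairs and applying Jensen's inequality give
$$\mathbb E|V\cap\Gamma(x)|=\frac{|V|-1}2,\qquad \mathbb E\,\phi(V\cap\Gamma(x))\le\phi(V)-1. \tag{3}$$

### B.1 Proof of Proposition 1

Let $D$ be the meta-SSCC. Let $W$ be the set of strategies that beat all of $D$, and $U\subseteq W$ the set of those that beat the whole population. Primes denote values after one iteration.

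While the population misses the SSCC, the SSCC is contained in $U$. The maximal score is then 1, and the reply $x$ is uniform in $W$. The set $W$ is disjoint from the population, so the algorithm does not terminate.

We always have $U'=U\cap\Gamma(x)$. Given $x\in U$, the reply is uniform in $U$. Hence (3) gives
$$\mathbb E\phi(U')\le\phi(U)-\mathbb P(x\in U).$$

If $x\notin U$, then $x$ loses to a population member $z\notin D$. Since $x$ beats all of $D$ and all of $D$ beats $z$, we get $D'\supseteq D\cup\{x\}$, and so $W'\subseteq W\cap\Gamma(x)$. If $x\in U$, we use $\phi(W')\le\Lambda$. Therefore
$$\mathbb E\phi(W')\le\phi(W)-1+\Lambda\,\mathbb P(x\in U).$$

The potential $\Lambda\phi(U)+\phi(W)$ lies in $[0,\Lambda^2+\Lambda]$. It drops by at least 1 in conditional expectation at each iteration until the SSCC is entered. Summing over iterations proves the claim. ∎

### B.2 Proof of Proposition 2

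Put $V_0=S$ and $V_k=V_{k-1}\cap\Gamma(x_k)$. If $k\ge1$ and $V_k$ is nonempty, it is exactly the set of maximizers against the uniform distribution on $\{x_1,\dots,x_k\}$. Thus $x_{k+1}$ is uniform in $V_k$, and the ladder has length $\tau=\min\{k:V_k=\emptyset\}\le N$. For $k>\tau$, set $V_k=\emptyset$ and $w_k=0$.

Let $\mathcal F_k$ be generated by $(x_i,y_i,y'_i)_{i\le k}$. We prove the stronger statement
$$\mathbb E\Big[\sum_{j>k}w_j\mathbf 1[x_j=s]\;\Big|\;\mathcal F_k\Big]=\nu(s)\,\mathbf 1[s\in V_k]\qquad(k\ge0). \tag{4}$$

Given $\mathcal F_{j-1}$ and $x_j=s$, the strategies $y_j,y_j'$ are independent and uniform in $\Gamma(s)$. So, on the event $s\in V_{j-1}$,
$$\mathbb E\big[w_j\mathbf 1[x_j=s]\mid\mathcal F_{j-1}\big]=\frac1{|V_{j-1}|}\cdot\frac{|\Gamma(s)\cap V_{j-1}|+1}{d(s)}=\nu(s)\,\mathbb P(s\notin V_j\mid\mathcal F_{j-1}).$$
The last equality holds because $s$ is removed exactly when $x_j\succeq s$. Off that event, the left side is zero. Each $s\in V_k$ is removed at exactly one step $j>k$, so summing over $j$ gives (4). The case $k=0$ is the proposition. ∎

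### B.3 Proof of Theorem 1

**The budget.** A ladder uses at most $3\tau+1$ calls. By (3), $\mathbb E\tau\le\Lambda$ and $\mathbb P(\tau>k)\le\mathbb E|V_k|\le N2^{-k}$. The latter gives $\mathbb E\tau^2\le C\Lambda^2$. The cap can take effect only if the $m$ lengths sum to more than $2m\Lambda$. By Chebyshev's inequality, this has probability at most $C/m$. It therefore suffices to prove the error bounds without the cap.

If some strategy is unbeaten, then $\pi$ is its point mass. That strategy stays in $V_k$ until it is chosen, so the first ladder finds it and the output is exact.

From now on we assume $d\ge1$, so that $\pi=\nu p$ with $0\le p\le1$ and $\nu\le1$. Let $\omega$ have the common law of the $\omega_a$, and put $\mu=\mathbb E\omega$. We have $\omega(S)\le2\ell$, and Proposition 2 gives $\mu\le\nu$.

Equation (1) says that $\nu(t)\sum_{s\prec t}\pi(s)=\pi(t)$. Iterating it gives, for every $r\ge0$,
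$$\sum_{s_0\prec s_1\prec\dots\prec s_r}\pi(s_0)\nu(s_1)\cdots\nu(s_r)=1, \tag{5}$$
where only consecutive strategies in the sum are compared.

**Lemma 1 (bias and variance).** *The measure $\pi-\mu p$ is nonnegative and has mass at most $1/m$. For $f:S\to[0,1]$, we have $\mathbb E[\omega(pf)^2]\le4\pi(f)$.*

*Proof.* Nonnegativity follows from $\mu\le\nu$. By Proposition 2, the mass is the expected sum of $w_kp(x_k)$ over the rungs discarded in the weigh phase.

Put $r=\ell/2$. A discarded rung of positive weight is followed by at least $2r$ rungs of weight at least 1, and $\binom{2r}r\ge2^r\ge m$. So the mass is at most
$$\frac1m\,\mathbb E\sum_{k_0<k_1<\dots<k_r}p(x_{k_0})\,w_{k_0}w_{k_1}\cdots w_{k_r}.$$
Apply (4) to the sums over $k_r,k_{r-1},\dots,k_0$ in turn, using $V_k\subseteq\Gamma(x_k)$. This bounds the expectation by the left side of (5), which is 1.

For the second claim, put $g=pf$, so that $0\le g\le1$ and $\nu(g)=\pi(f)\le1$. Using $w_k\le2$ and (4),
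$$\mathbb E[\omega(g)^2]\le\mathbb E\sum_kw_k^2g(x_k)^2+2\,\mathbb E\sum_{k<j}w_kg(x_k)w_jg(x_j)\le2\nu(g)+2\nu(g)^2\le4\pi(f).\qquad∎$$

**Blocks.** Order $S$ by nondecreasing $d$. Cut this order into consecutive blocks $S_1,\dots,S_J$, closing a block as soon as its $\mu$-mass reaches 1. Every block has $\mu$-mass less than 2, every block but the last has $\mu$-mass at least 1, and $J\le2\ell+1$. The blocks are deterministic and are used only in the analysis. For $i<j$ and a nonnegative measure $\lambda$, define
$$u_{ij}(\lambda)=\sum_{s\in S_i,\ t\in S_j,\ t\succ s}\lambda(s)\lambda(t).$$

**Lemma 2 (near-triangularity).** *For $i<j$, we have $u_{ij}(\mu)\le8e^{-(j-i)/3}$. Moreover, $\sum_jj^2\mu(p\mathbf 1_{S_j})\le C$.*

*Proof.* Among the first $n$ strategies in the order, one loses to at least $(n-1)/2$ of the others. So the $n$-th strategy $s_n$ satisfies $n\le2d(s_n)+1\le3d(s_n)$.

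Fix $s\in S_i$ and $t\in S_j$. Any $s_n$ between them in the order has $n\le3d(t)$ and $\mu(s_n)\le\min\{1/d(s),3/n\}$. There are $j-i-1$ whole blocks between them, so
$$j-i-1\le\sum_{n\le3d(t)}\min\Big\{\frac1{d(s)},\frac3n\Big\}\le3+3\ln\frac{d(t)}{d(s)}.$$
Since $e^{4/3}<4$, this gives $\mu(t)\le1/d(t)\le4e^{-(j-i)/3}/d(s)$. At most $d(s)$ members of $S_j$ beat $s$, and $\mu(S_i)\le2$. The first claim follows.

Next, put $b(s)=\nu(\Gamma(s))$. Of two distinct members of $\Gamma(s)$, one beats the other. So (5) and $\nu\le1$ give
$$\pi(b^2)\le\sum_{s\prec t}\pi(s)\nu(t)^2+2\sum_{s\prec t\prec t'}\pi(s)\nu(t)\nu(t')\le3.$$

Let $s\in S_j$ with $j\ge2$. The first $\lfloor j/2\rfloor$ blocks have total $\mu$-mass between $j/3$ and $j$. Let $v(s)$ be the $\mu$-mass of the strategies in these blocks that $s$ beats. Then $j/3\le b(s)+v(s)$ and $v(s)\le j$, so
$$j^2\le18b(s)^2+18j\,v(s).$$
Integrate against $\mu p$, which is bounded by both $\pi$ and $\mu$:
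$$\sum_jj^2\mu(p\mathbf 1_{S_j})\le1+18\pi(b^2)+18\sum_{j\ge2}j\sum_{i\le j/2}u_{ij}(\mu)\le55+72\sum_{j\ge2}j^2e^{-j/6}.\qquad∎$$

**Lemma 3 (stability).** *Let $\lambda$ be a nonzero nonnegative measure on $S$. For every function $\rho$, the system*
$$h(s)+\sum_{t\succeq s}\lambda(t)h(t)=\rho(s)\qquad(s\in\operatorname{supp}\lambda) \tag{6}$$
*has a unique solution, and $\lambda(h^2)\le\lambda(h\rho)$. Suppose in addition that*
$$\lambda(S_j)\le3\ \text{ for all }j,\qquad u_{ij}(\lambda)\le8e^{-(j-i)/3}+\ell^{-4}\ \text{ for all }i<j. \tag{7}$$
*Then $\lambda(|h|)^2\le C\sum_jj^2\lambda(\rho^2\mathbf 1_{S_j})$.*

*Proof.* Put $L=\lambda(S)$. Represent the strategies, in order, by consecutive intervals of lengths $\lambda(s)$ in $[0,L]$. Functions on $\operatorname{supp}\lambda$ become step functions. All norms below refer to $L^2[0,L]$.

Let $B$ be the integral operator with kernel $B(x,y)=\mathbf 1[t\succeq s]$, where $x$ lies in the interval of $s$ and $y$ in that of $t$. With $A=I+B$, system (6) reads $Ah=\rho$.

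The sum $B(x,y)+B(y,x)$ equals 2 when $x$ and $y$ belong to the same strategy, and 1 otherwise. Hence, for every $g\in L^2[0,L]$,
$$2\langle g,Bg\rangle=\Big(\int_0^Lg\Big)^2+\sum_s\Big(\int_{\text{interval of }s}g\Big)^2\ge0.$$
So $\langle g,Ag\rangle\ge\|g\|^2$, and $A$ is invertible with $\|A^{-1}\|\le1$. It also maps the finite-dimensional space of these step functions injectively into itself. This proves the first assertion.

Now assume (7). Let $Hg(x)=\int_0^xg$, let $Xg(x)=xg(x)$, and put $R=B-H$. The kernel of $R$ is bounded by 1 in absolute value. Between two different blocks, it is nonzero exactly when the strategy in the later block beats the one in the earlier block. By (7), the $(i,j)$ block of $R$ therefore has Hilbert–Schmidt norm at most $a_{|i-j|}$, where
$$a_k=3e^{-k/6}+\ell^{-2}.$$
This includes the case $i=j$.

The commutator $RX-XR$ has kernel $(y-x)R(x,y)$, and $|y-x|\le3(|i-j|+1)$ on the $(i,j)$ block. An operator supported on the blocks with a fixed value of $i-j$ has norm equal to the largest norm of those blocks. Summing over these values and using $J\le2\ell+1$, we get
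$$\|R\|\le2\sum_{k=0}^{J-1}a_k\le C,\qquad\|RX-XR\|\le6\sum_{k=0}^{J-1}(k+1)a_k\le C.$$
Since $H=A-I-R$, both $A^{-1}H$ and $HA^{-1}$ have norm at most $2+\|R\|$.

Finally, $(HX-XH)g(x)=-\int_0^x(x-y)g(y)\,dy=-H^2g(x)$. Therefore $AX-XA=-H^2+(RX-XR)$. Applying this to $h=A^{-1}\rho$ gives
$$Xh=A^{-1}X\rho-(A^{-1}H)(HA^{-1})\rho+A^{-1}(RX-XR)A^{-1}\rho.$$
So $\|Xh\|\le\|X\rho\|+C\|\rho\|$. Since $\int_0^\infty(1+x)^{-2}dx=1$, the Cauchy–Schwarz inequality yields
$$\lambda(|h|)\le\|h\|+\|Xh\|\le\|X\rho\|+C\|\rho\|.$$
The claim follows because $x\le3j$ on block $j$. ∎

Taking $\rho=1$ shows that (2) has a unique solution $q\ne0$ whenever $\hat\mu\ne0$, and that $\hat\mu(q)\ge\hat\mu(q^2)>0$. So the output is well defined. We complete the proof of the theorem in four steps.

**Step 1: an ideal estimator.** Put $\tilde\pi=\hat\mu p$ and $Z=\tilde\pi(S)$. Lemma 1 and the independence of the ladders give, for $f:S\to[0,1]$,
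$$\mathbb E|\tilde\pi(f)-\pi(f)|\le\frac1m+\frac2{\sqrt m},\qquad \mathbb E\|\tilde\pi-\pi\|_2\le\frac1m+\frac2{\sqrt m}. \tag{8}$$
For the second bound, apply Lemma 1 to the indicator of each strategy and sum the variances. The first bound with $f=1$ gives $\mathbb E|1-Z|\le3/\sqrt m$. It remains to prove that $\mathbb E\|\hat\pi-\tilde\pi\|_1\le C/\sqrt m$.

**Step 2: the error equation.** By (2), the function $h=p-Zq$ solves (6) with $\lambda=\hat\mu$ and
$$\rho(s)=p(s)-\sum_{t\prec s}\tilde\pi(t).$$
Let $\sigma=Z\hat\mu\max\{q,0\}$. Since $p\ge0$, we have $\|\sigma-\tilde\pi\|_1\le\hat\mu(|h|)$. Since $\sigma$ is a nonnegative multiple of $\hat\pi$,
$$\|\hat\pi-\sigma\|_1=|1-\sigma(S)|\le|1-Z|+\hat\mu(|h|).$$
We also have the trivial bound $\|\hat\pi-\tilde\pi\|_1\le1+Z$. Hence
$$\|\hat\pi-\tilde\pi\|_1\le|1-Z|+2\min\{1,\hat\mu(|h|)\}. \tag{9}$$
This also holds when $\hat\mu=0$, because then $Z=0$.

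**Step 3: the residual.** Write $\rho=\frac1m\sum_a\zeta_a$, where $\zeta_a(s)=p(s)-\sum_{t\prec s}\omega_a(t)p(t)$. We have $|\zeta_a(s)|\le2\ell$. Lemma 1 gives $0\le\mathbb E\zeta_a(s)\le1/m$ and $\operatorname{Var}\zeta_a(s)\le4p(s)$.

Separate $\zeta_1$ from the other terms, which are independent of $\omega_1$. By symmetry between the ladders,
$$\mathbb E[\hat\mu(s)\rho(s)^2]=\mathbb E[\omega_1(s)\rho(s)^2]\le2\mu(s)\Big(\frac{4\ell^2}{m^2}+\frac{4p(s)}m+\frac1{m^2}\Big).$$
Lemma 2, the bound $\sum_jj^2\mu(S_j)\le C\ell^3$, and $\ell=2\lceil\log_2m\rceil$ now give
$$\mathbb E\sum_jj^2\hat\mu(\rho^2\mathbf 1_{S_j})\le\frac Cm+\frac{C\ell^5}{m^2}\le\frac Cm. \tag{10}$$

**Step 4: the sample satisfies (7).** Each $\hat\mu(S_j)$ has mean at most 2 and variance at most $4\ell^2/m$.

Next, $u_{ij}(\hat\mu)=m^{-2}\sum_{a,a'}U_{aa'}$, where $U_{aa'}$ is the sum of $\omega_a(s)\omega_{a'}(t)$ over the pairs $(s,t)$ defining $u_{ij}$. Each $U_{aa'}$ lies in $[0,4\ell^2]$, and its mean is $u_{ij}(\mu)$ when $a\ne a'$. In the expansion of $\mathbb E[(u_{ij}(\hat\mu)-u_{ij}(\mu))^2]$, the terms with four distinct ladder indices vanish. At most $6m^3$ terms remain, so this expectation is at most $96\ell^4/m$.

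By Markov's inequality, $u_{ij}(\hat\mu)$ exceeds $u_{ij}(\mu)+\ell^{-4}$ with probability at most $96\ell^{12}/m$. By Lemma 2 and a union bound, $\hat\mu$ violates (7) with probability at most $C\ell^{14}/m$, which is at most $C/\sqrt m$.

When (7) holds, we apply Lemma 3. With (10) and Jensen's inequality, this gives $\mathbb E\min\{1,\hat\mu(|h|)\}\le C/\sqrt m$. By (9), $\mathbb E\|\hat\pi-\tilde\pi\|_1\le C/\sqrt m$, and (8) then gives both error bounds. The output is supported on at most $m\ell$ strategies. Taking $m$ to be a large constant multiple of $\varepsilon^{-2}$ completes the proof. ∎

### B.4 Proof of Theorem 2

**The games.** Put $k=\lfloor(N/2)^{1/5}\rfloor$ and $n=k^2$. The hypotheses give $k\ge9/\varepsilon^2$ and $N\ge n(k^3+1)$. Split $S$ into strategies $a_1,\dots,a_n$ and groups $G_1,\dots,G_n$, each of size at least $k^3$. Fix arbitrary outcomes within $G=\bigcup_iG_i$. Let $a_i\succ a_j$ for $i<j$, and let $a_i$ beat all of $G_j$ for $j\ne i$.

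The remaining outcomes depend on bits $\xi_1,\dots,\xi_n$. If $\xi_i=1$, then $a_i$ beats all of $G_i$. If $\xi_i=0$, then all of $G_i$ beats $a_i$. Winners receive $1$, losers receive $-1$, and the diagonal payoffs are $0$.

Let $\delta=80\varepsilon\le1$ and $\theta\in\{1,1+\delta\}$. Set $\xi_i=0$ for $i\le k$. For $i>k$, let the $\xi_i$ be independent Bernoulli variables with mean $\theta/\ln k$.

**The mass of $G$ reveals $\theta$.** Put $z_i=1-\pi(\{a_1,\dots,a_i\})$, so that $z_0=1$ and $z_n=\pi(G)$. If $\xi_i=1$, then (1) reads $(i-1)\pi(a_i)=z_i$, and hence $z_i=(1-1/i)z_{i-1}$. If $\xi_i=0$, then $z_{i-1}-z_i=\pi(a_i)\le k^{-3}$. By induction,
$$|\pi(G)-e^{-Y}|\le\frac n{k^3}=\frac1k,\qquad\text{where }Y=\sum_{i=k+1}^n\xi_i\ln\frac i{i-1}.$$
The coefficients of $Y$ sum to $\ln k$, and each is at most $1/k$. Thus $\mathbb EY=\theta$ and $\operatorname{Var}Y\le2/k$. It follows that
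$$\mathbb E|\pi(G)-e^{-\theta}|\le\frac1k+\sqrt{\frac2k}\le\frac3{\sqrt k}\le\varepsilon.$$

An $\varepsilon$-accurate algorithm therefore has $\mathbb E|\hat\pi(G)-e^{-\theta}|\le2\varepsilon$ for both values of $\theta$. The two targets differ by at least $\delta e^{-2}\ge10\varepsilon$. Let $\Delta$ be the total variation distance between the two laws of $\hat\pi(G)$. A maximal coupling gives $10\varepsilon(1-\Delta)\le4\varepsilon$, so $\Delta\ge3/5$.

**Each call reveals at most one bit.** Call $i$ *touched* if the population meets $\{a_i\}\cup G_i$. Every payoff involving a population member is determined by the bits with touched indices. By locality, the law of the next reply is determined by those bits and the history.

We may therefore draw each bit when its index is first touched. A call touches at most one new index. So the run can be simulated, without knowing $\theta$, from $T$ independent Bernoulli variables with mean $\theta/\ln k$.

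The Kullback–Leibler divergence between the two Bernoulli laws is at most their $\chi^2$ divergence, which is
$$\frac{(\delta/\ln k)^2}{(1/\ln k)(1-1/\ln k)}\le\frac{2\delta^2}{\ln k}.$$
Pinsker's inequality gives $\Delta^2\le T\delta^2/\ln k$. Hence $T\ge\frac9{25}\delta^{-2}\ln k\ge c\,\varepsilon^{-2}\log N$. ∎

### B.5 Proof of Proposition 3

Let $a,b,c$ be the three strategies of highest priority, let $D$ be the set of the others, and fix $t\in D$. In the first game, $b\succ a$, $c\succ b$ and $a\succ c$, and all three beat every member of $D$. Outcomes within $D$ are arbitrary. The second game differs only in that $t\succ a$.

In the first game, $\pi(D)=0$. In the second, balancing the flow into and out of $D$ gives $\pi(a)\le3\pi(D)$. Equation (1) at $b$ and at $a$ gives $\pi(b)=\pi(a)+\pi(D)$ and $\pi(c)\le2\pi(a)$. Therefore $1\le4\pi(a)+2\pi(D)\le14\pi(D)$.

In both games, $b$ beats every strategy that some member of $D$ beats. So the oracle always replies with $a$, $b$ or $c$, and its reply is the same in both games while $t$ is outside the population. Couple the two runs by using the same random choices. They agree unless an initialization returns $t$, which has probability at most $1/2$. The two expected errors in estimating $\pi(D)$ thus sum to at least $1/28$, which exceeds $2/60$. ∎

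### B.6 Proof of Proposition 4

Give both players the strategies $0,\dots,N-1$. In the base game, let $M^1(i,j)=(i-j)\bmod N$ and $M^2=-M^1$. For $i\ne j$, the column player gains by moving from $(i,j)$ to $(i,i)$, and the row player gains by moving from $(j,j)$ to $(i,j)$.

Game $k$ is obtained by changing both payoffs at $(k,k)$ to $N$. That profile then has no improving deviation. It is reached in one improving step from any $(k,j)$ with $j\ne k$, and from any $(i,j)$ with $i\ne k$ through $(i,i)$ and $(k,i)$. So $\{(k,k)\}$ is the only SSCC of game $k$.

By locality, the runs on the base game and on game $k$ can be coupled so that their replies agree up to and including the first call that returns row $k$ or column $k$. A run on the base game returns at most $T$ distinct indices. Some $k$ is therefore returned with probability at most $T/N$, and game $k$ has the required property. ∎
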